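# Output Dimension as a Resource: When Joint Decoding Overcomes Training Noise in a Sparse Gaussian Model of Brain-to-image Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain-to-image reconstruction requires a translator that predicts many image features from few noisy recordings. Sparse translators that fit each feature separately avoid output dimension collapse, but their benefit fades as measurement noise grows. We ask what can be gained by fitting all features jointly. Our student–teacher model has $d$ independent Gaussian voxels, input noise $\sigma$, fixed positive output noise, and $m\sim\beta d$ features, each depending on $s$ random voxels with $1\ll s\ll d$. At sample sizes of order $s\log(d/s)$, we derive the limiting optimal prediction error over all translators, nonlinear ones included. The formula holds for i.i.d. nonzero weights of finite variance, away from countably many transition points. For weights of equal magnitude, the error drops at a sharp threshold given by a Marchenko–Pastur integral. This threshold stays bounded as $\sigma\to\infty$, while that of separate fitting grows like $\sigma^2$. For identical weights and $s\gg\log d$, we also find the sharp threshold when $\sigma$ diverges with $d$. It is the maximum of two explicit terms, of orders $s\log(d/s)$ and $\sigma^2\log d$. The results are information-theoretic and concern noise in the training recordings. Noise in the test recording still limits prediction.

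## 1 Introduction

Brain-to-image reconstruction aims to recover what a person sees, including images unlike those used in training. The component that must learn from brain data is the translator, which maps voxel responses to latent image features. An experiment may offer about $10^3$ training images for $10^6$ features.

Otsuka, Nagano and Kamitani (2026) analyzed two translators at such small data scales. Naive multivariate regression suffers from output dimension collapse (ODC): it never leaves the span of the training outputs. Sparse regression, fitted one feature at a time, can leave that span. At the noise level they estimated for fMRI, however, its advantage was small. They concluded that progress would need cleaner measurements and sparser feature spaces. They left open whether nonlinear translators can support zero-shot prediction.

Neither translator uses the location of the noise. Features are computed from the image, while measurement noise sits in the voxels. All features of a training image therefore face the same noise, and together they indicate what the voxels would have shown without it. The high output dimension that causes ODC can thus also help to denoise the training set.

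We determine the size of this effect in a sparse Gaussian model. Our contributions are:

1. The limiting optimal error over all translators, as a function of sample size, output dimension, noise levels and weight distribution (Theorem 1).
2. For equal-magnitude weights, sharp thresholds showing that joint fitting pays only a bounded factor for training noise of any fixed level (Corollary 1).
3. For identical weights and $s\gg\log d$, the sharp threshold under diverging noise, where the costs of sparsity and noise combine by a maximum instead of a product (Theorem 2).

## 2 Preliminaries

We write $d$ for the number of voxels, $m$ for the number of features and $n$ for the number of training pairs. The norm $\|\cdot\|$ is Euclidean or Frobenius, and logarithms are natural.

**Assumption 1 (Sparse teacher with noisy recordings).** The columns $w_k$ of $W\in\mathbb R^{d\times m}$ are independent. Column $k$ is supported on a uniformly random $s$-subset $S_k$, where $W_{jk}=\omega_{jk}/\sqrt s$. The $\omega_{jk}$ are independent copies of a variable $\omega$, independent of the supports, with $\mathbb E\omega^2=1$ and $\mathbb P(\omega=0)=0$. Each training pair is drawn independently as

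$$x=\rho z+\sqrt\kappa\,e,\qquad y=W^\top z+\tau f,\qquad \kappa=1-\rho^2=\frac{\sigma^2}{1+\sigma^2},$$

with independent standard Gaussian vectors $z,e,f$ and $\rho\ge0$. The law of $\omega$ and the output noise $\tau>0$ are fixed. As $d\to\infty$,

$$s\to\infty,\qquad s/d\to0,\qquad m/d\to\beta\in(0,\infty).$$

The recording $x$ is the noisy response $z+\sigma e$, standardized. We allow $\kappa=1$, where it carries no information. The theory of Otsuka et al. takes $\sigma=0$, $\omega\equiv1$, $m=d$ and fixed $s/d$. Their input-noise simulation takes $\sigma>0$ and $\tau=0$.

Let $\mathcal D=(X,Y)$ stack the training pairs as rows, and put

$$L=\log(d/s),\qquad v=1+\tau^2 .$$

When $n$ is of order $sL$, the data scale $n/m$ tends to zero.

**Definition 1 (Translators).** A *translator* is any measurable prediction $\hat y$ of $y_{\rm te}$ from $(x_{\rm te},\mathcal D)$. It is *separate* if each $\hat y_k$ depends only on $x_{\rm te}$, $X$ and column $k$ of $Y$. It is *collapsed* if $\hat y$ lies in the span of the training outputs. Its error is $R=m^{-1}\mathbb E\|\hat y-y_{\rm te}\|^2$.

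The test pair may have its own value $\rho_{\rm te}$, as it does when test trials are averaged. The optimal prediction is $\rho_{\rm te}\mathbb E[W\mid\mathcal D]^\top x_{\rm te}$, so

$$R_{\rm opt}=v-\rho_{\rm te}^2\,Q,\qquad Q=\frac1m\mathbb E\big\|\mathbb E[W\mid\mathcal D]\big\|^2 .$$

Thus $Q=0$ means no gain over predicting zero, and $Q=1$ means the error of an oracle that knows $W$. For the best separate translator, replace $Q$ by $Q_{\rm sep}=\mathbb E\|\mathbb E[w_1\mid X,Y_{\cdot1}]\|^2$.

## 3 Related work

Shirakawa et al. (2025) identified ODC, and Otsuka et al. (2026) connected it to data scale and sparsity. Work on regression with noisy covariates gives error rates for particular estimators (Loh and Wainwright, 2012; Wu et al., 2020). Multi-output regression is known to benefit from shared supports (Obozinski et al., 2011) and correlated residuals (Chen and Banerjee, 2017). Here the supports are independent, and the residual covariance is itself determined by the unknown $W$.

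The closest exact results concern one output and a known design. Reeves, Xu and Zadik (2019) proved an all-or-nothing transition for binary weights. Luneau, Barbier and Macris (2020) obtained the optimal estimation error for finitely supported weights when $s/d\asymp d^{-c}$ with $0<c<1/9$. At $\sigma=0$, our formula reduces to theirs for the linear channel.

With noisy inputs and many outputs, our model is *blind calibration*, and at $\kappa=1$ it is dictionary learning. Krzakala, Mézard and Zdeborová (2013) and Kabashima et al. (2016) analyzed these problems by the nonrigorous replica method at linear sparsity. They predicted that, without output noise, the recovery threshold does not depend on the calibration noise. This anticipates the phenomenon studied here. The exactness of those replica formulas was later disputed (Barbier and Macris, 2022; Maillard et al., 2022). Rigorous algorithms for overcomplete dictionaries use polynomially many signals and do not give sharp thresholds (Arora et al., 2014; Barak et al., 2015; Novikov and White, 2023). We know of no earlier proof of the optimal error at sublinear sparsity with $m$ proportional to $d$.

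Our proofs borrow several ideas:

- Adding samples one at a time and comparing each with a Gaussian follows Reeves and Pfister (2019).
- Revealing a few random columns is a form of pinning (Montanari, 2008).
- The log-determinant functional comes from Verdú and Shamai (1999) and Hachem et al. (2007). Augeri (2024) found related variance-profile functionals in the large deviations of sparse matrices.
- The second term of Theorem 2 is a threshold of the kind found in Gaussian database alignment (Dai et al., 2019). Its converse adapts the area argument of Reeves, Xu and Zadik.

## 4 Optimal prediction error at small data scales

Two functions describe the limit. For a hit rate $\pi\in[0,1]$, let $q(\pi)$ be the energy in the largest fraction $\pi$ of the weights:

$$q(\pi)=\max\{\mathbb E[\iota\,\omega^2]:\ \iota\in\{0,1\},\ \mathbb E\iota=\pi\},$$

where $\iota$ may be randomized. Let $\mu_\beta$ be the Marchenko–Pastur law with ratio $\beta$ and mean one, including its atom at zero when $\beta>1$. Define

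$$C(q)=\frac12\int\log\frac{v}{v-q+\kappa q\lambda}\,d\mu_\beta(\lambda),\qquad 0\le q\le1 .$$

**Theorem 1 (Information and optimal error).** *Under Assumption 1, fix $\kappa\in[0,1]$ and let $n/(sL)\to\alpha\in(0,\infty)$. Put*

$$F^*=\max_{0\le\pi\le1}\{\alpha\,C(q(\pi))-\pi\}.$$

*Then*

$$\frac{I(W;\mathcal D)}{msL}\longrightarrow\alpha C(1)-F^* .$$

*The maximizer $\pi^*$ is unique for all but countably many $\alpha$. If it is unique and $\kappa<1$, then*

$$Q\longrightarrow q(\pi^*),\qquad R_{\rm opt}\longrightarrow v-\rho_{\rm te}^2\,q(\pi^*).$$

The proof is in Appendix A.5. The formula balances a cost against a gain. Locating a fraction $\pi$ of the weights costs $\pi sL$ nats per feature. Knowing them improves the log-likelihood by $C(q(\pi))$ per feature and sample. The measurement noise enters through $\kappa W^\top W$, whose eigenvalues spread out as $\beta$ grows. Noise concentrated in a few output directions costs less than noise spread over all of them.

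The difficult direction is the lower bound on information. We first show that the predictive law of a sample is nearly Gaussian on average, so only the first two posterior moments of $W$ matter. Sparsity then forces those moments to split into a known set of entries and a diagonal remainder. Finally, we bound the resulting determinant for every possible known set.

## 5 Leveraging many outputs against measurement noise

For equal-magnitude weights, the maximum in Theorem 1 lies at an endpoint. Write $C_\infty>0$ for the value of $C(1)$ at $\kappa=1$.

**Corollary 1 (Three classes of translators).** *Under Assumption 1, let $|\omega|=1$, fix $\sigma<\infty$, and let $n/(sL)\to\alpha\in(0,\infty)$. Define*

$$\alpha_{\rm joint}=\frac{2}{\int\log\frac{v}{\tau^2+\kappa\lambda}\,d\mu_\beta(\lambda)},\qquad \alpha_{\rm sep}=\frac{2}{\log\frac{v}{v-\rho^2}} .$$

1. *$Q\to0$ if $\alpha<\alpha_{\rm joint}$, and $Q\to1$ if $\alpha>\alpha_{\rm joint}$.*
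2. *The same holds for $Q_{\rm sep}$ with threshold $\alpha_{\rm sep}$.*
3. *Every collapsed translator has $R\ge v-o(1)$, for every $\alpha$.*
4. *$\alpha_{\rm joint}\le1/C_\infty$ for every $\sigma$, whereas $\alpha_{\rm sep}\sim2v\sigma^2$ as $\sigma\to\infty$. As $\beta\to\infty$, $\alpha_{\rm joint}$ tends, uniformly in $\sigma$, to the noise-free value $2/\log(1+\tau^{-2})$.*

The proof is in Appendix A.6. The table illustrates the thresholds at $\tau=1$ and the reference noise level $\sigma=5$ of Otsuka et al.

| Translator | Threshold $n/(sL)$ |
|---|---|
| Best separate | 103 |
| Best joint, $m=d$ | 15.7 |
| Best joint, $m=100d$ | 3.09 |
| Best with noise-free training recordings | 2.89 |

The corollary also applies to the sparse limit of their input-noise simulation, where $\tau=0$ and $m=d$. A learner can add its own output noise, and $\int\log\lambda\,d\mu_1=-1$. Hence $Q\to1$ whenever $\alpha>2/(1+\log(1+\sigma^{-2}))$. In particular, **$2s\log(d/s)$ samples suffice there at every fixed noise level**. At $\sigma=5$, this sufficient value of $\alpha$ is about $1.92$, while separate fitting needs about $51$.

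We next ask how large the noise can become before it sets the sample size.

**Theorem 2 (Sharp threshold under diverging noise).** *Under Assumption 1, let $\omega\equiv1$ and $s/\log d\to\infty$. Let $\sigma=\sigma_d$ be finite and tend to infinity at any rate. Put*

$$t=\beta\int\frac{\lambda}{\lambda+\tau^2}\,d\mu_\beta(\lambda),\qquad n^*=\max\Big\{\frac{s\log(d/s)}{C_\infty},\ \frac{2\sigma^2\log d}{t}\Big\}.$$

*For every fixed $\varepsilon>0$, $Q\to1$ if $n\ge(1+\varepsilon)n^*$, and $Q\to0$ if $n\le(1-\varepsilon)n^*$.*

The proof is in Appendix A.7. The first term pays for learning $W$ from the features alone, up to a relabeling of voxels. The second pays for using the recordings to find the labels. By contrast, $Q_{\rm sep}\to1$ requires $n\ge(2v-o(1))\sigma^2sL$ (Appendix A.6). With $s=\sigma^2\approx d^{1/4}$, for example, joint fitting needs order $d^{1/4}\log d$ samples, and separate fitting needs at least order $d^{1/2}\log d$.

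## 6 Discussion

Within this model, the results answer the question about general translators. For equal-magnitude weights, no architecture helps below $\alpha_{\rm joint}$. Between $\alpha_{\rm joint}$ and $\alpha_{\rm sep}$, a joint translator reaches the oracle error while every separate or collapsed translator gains nothing. The optimal translator is linear in the test recording. The nonlinearity it needs is in how it pools the training features.

The results also change how the data scale $n/m$ should be read. Adding features lowers this ratio, yet it never lowers $Q$ and can greatly reduce the required sample size. Input noise and output noise of suitably matched size are indistinguishable to a separate translator, but very different for a joint one.

There are several limitations. Our translators use exhaustive search and known model parameters, and we do not know whether a polynomial-time method attains the thresholds. The analysis is asymptotic and assumes independent voxels and supports, whereas real features are strongly redundant. The factor $\rho_{\rm te}^2$ remains in $R_{\rm opt}$, so accurate prediction still needs good test recordings. The model suggests reserving repeated trials mainly for testing, a suggestion we have not evaluated on brain data.

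**Broader Impact Statement.** Lower data requirements for brain decoding would strengthen the need for consent and protection of neural data. These results concern an idealized model and do not show that any person's experience can be decoded.

## A Supplementary Materials

### A.1 Notation and standard facts

Put $N=msL$ and $\mathcal S=\{(j,k):j\in S_k\}$. For a set of positions $K$, the matrix $A_K$ equals $A$ on $K$ and zero elsewhere. We write $\|\cdot\|_*$ for the nuclear norm, and

$$A\simeq A'\quad\text{when}\quad\mathbb E\|A-A'\|^2=o(m).$$

We pass to subsequences freely, since the claimed limits do not depend on them.

**(F1)** We have $L\to\infty$ and $sL/\log d\to\infty$. To see the latter, consider $s\le\sqrt d$ and $s>\sqrt d$ separately.

**(F2)** If a random $K\subseteq\mathcal S$ has $\mathbb E|K|=o(ms)$, then $W_K\simeq0$, by uniform integrability of the $\omega_{jk}^2$.

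**(F3)** Cap each $|\omega_{jk}|$ at $L$ and round toward zero to a multiple of $1/L$. The resulting $\hat W$ satisfies $\hat W\simeq W$ and $|\hat W_{jk}|\le|W_{jk}|$. For any random $K\subseteq\mathcal S$, $H(\hat W_K\mid K)=O(ms\log L)=o(N)$.

**(F4)** Adding or deleting $O(\sqrt s)$ entries per column, on average, couples $W$ to a matrix $W^{\rm b}\simeq W$ with i.i.d. entries, each nonzero with probability $s/d$. These entries have variance $(1+o(1))/d$. They satisfy Lindeberg's condition, because $\mathbb E[\omega^2;|\omega|>\eta\sqrt s]\to0$ for every $\eta>0$. The Marchenko–Pastur theorem for such arrays (Bai and Silverstein, 2010, Theorem 3.10) shows that the spectral distribution of $W^\top W$ converges to $\mu_\beta$. Expected first moments also converge, so expected integrals of continuous functions of at most linear growth converge. If $\omega$ is replaced by a variable with second moment $q$, the limit is the law of $q\lambda$.

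**(F5)** Let $B=2+\sqrt\beta$, and obtain $\tilde W$ by setting the singular values of $W$ above $B$ to zero. By (F4), $\tilde W\simeq W$.

**(F6)** We have $\|A^\top A-A'^\top A'\|_*\le\|A-A'\|(\|A\|+\|A'\|)$. On matrices $\succeq\tau^2I$, the function $\log\det$ is $\tau^{-2}$-Lipschitz in nuclear norm. Substitutions under $\simeq$ therefore change the expected log-determinants below by $o(m)$.

Given $W$, a training pair is centered Gaussian with covariance

$$\Sigma(W)=\begin{pmatrix}I&\rho W\\ \rho W^\top&W^\top W+\tau^2I\end{pmatrix}.$$

For any $\sigma$-field $\mathcal F$, with $M=\mathbb E[W\mid\mathcal F]$, the Schur complement gives

$$\det\mathbb E[\Sigma(W)\mid\mathcal F]=\det\big(\tau^2I+\mathbb E[W^\top W\mid\mathcal F]-\rho^2M^\top M\big).\tag{1}$$

In particular, $\mathbb E\log\det\Sigma(W)=m(\log v-2C(1))+o(m)$. The eigenvalues of $\Sigma(\tilde W)$ lie in a fixed compact subinterval of $(0,\infty)$.

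Finally, let $\chi(a)=a-1-\log a$. Then

$$2C(q)=\max_{a,b>0}\{q(1-\kappa a)b-\chi(a)/\beta-\chi(vb)\}.\tag{2}$$

To verify this, fix $g\ge0$ and $\ell>0$, and minimize $\chi(a)/\beta+\ell b-1-\log b+gab$. The function is coercive and strictly convex in $(\log a,\log b)$. Its minimizer satisfies $1/b=\ell+g/(1+\beta gb)$, which is the Marchenko–Pastur equation for $b=\int(\ell+g\lambda)^{-1}d\mu_\beta$. Hence the minimum and $\int\log(\ell+g\lambda)\,d\mu_\beta$ have the same derivative in $\ell$. Both are $\log\ell+o(1)$ as $\ell\to\infty$, so they are equal. Taking $g=\kappa q$ and $\ell=v-q$ gives (2).

Direct differentiation shows that $C$ is strictly convex, with $C(0)=0$ and $C'(0)\ge0$. It is therefore strictly increasing.

### A.2 Three tools for Gaussian samples

**Lemma 1 (Information from posterior covariance).** *Let $\Sigma$ be a random $p\times p$ covariance matrix with eigenvalues in a fixed compact subinterval of $(0,\infty)$. Given $(\Sigma,V)$, let $\xi_1,\dots,\xi_n$ be i.i.d. $\mathcal N(0,\Sigma)$. For every $\mathcal F\supseteq\sigma(V,\xi_1,\dots,\xi_n)$,*

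$$I(\Sigma;\xi_1,\dots,\xi_n\mid V)\ge\frac n2\,\mathbb E\big[\log\det\mathbb E[\Sigma\mid\mathcal F]-\log\det\Sigma\big]-O(p\sqrt n).$$

*Proof.* We use the HSI inequality (Ledoux et al., 2015, Theorem 2.2). Suppose that a centered vector $\xi$ has a smooth density and a Stein kernel $T$, meaning that $\mathbb E[\xi\cdot\nabla\varphi(\xi)]=\mathbb E\langle T(\xi),\nabla^2\varphi(\xi)\rangle$ for smooth test functions. Its relative entropy with respect to $\mathcal N(0,I)$ is then at most

$$\tfrac12S^2\log(1+J/S^2)\le\tfrac12S\sqrt J,$$

where $S^2=\mathbb E\|T-I\|^2$ and $J$ is the relative Fisher information.

Put $\Sigma_i=\mathbb E[\Sigma\mid V,\xi_{\le i}]$. Given $(V,\xi_{<i})$, the vector $\xi_i$ is a Gaussian mixture with covariance $\Sigma_{i-1}$. Gaussian integration by parts, conditional on $\Sigma$, shows that $\Sigma_i$ is a Stein kernel for it. After whitening, $J=O(p)$ by convexity of Fisher information. Hence

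$$I(\Sigma;\xi_i\mid V,\xi_{<i})\ge\tfrac12\mathbb E[\log\det\Sigma_{i-1}-\log\det\Sigma]-O\Big(\sqrt{p\,\mathbb E\|\Sigma_i-\Sigma_{i-1}\|^2}\Big).$$

The martingale increments are orthogonal, so $\sum_i\mathbb E\|\Sigma_i-\Sigma_{i-1}\|^2=O(p)$. Sum over $i$ and apply Cauchy–Schwarz. By concavity, $\mathbb E\log\det\Sigma_{i-1}\ge\mathbb E\log\det\mathbb E[\Sigma\mid\mathcal F]$. ∎

**Lemma 2 (Decoupling).** *Let $\Xi$ collect the variables $(z,e,f)$ of a batch $\mathcal D$ of $n$ samples. Suppose that $I(V;\Xi\mid W)=o(nm)$. On an extended probability space there is a batch $\mathcal D^\circ$ whose rows, given $(W,V)$, are i.i.d. $\mathcal N(0,\Sigma(\tilde W))$, with $\mathbb E\|\mathcal D-\mathcal D^\circ\|^2=o(nm)$.*

*Proof.* Talagrand's (1996) inequality bounds the squared quadratic Wasserstein distance to a standard Gaussian by twice the relative entropy. Apply it conditionally on $(W,V)$. We obtain a standard Gaussian array $\Xi^\circ$, independent of $(W,V)$, with $\mathbb E\|\Xi-\Xi^\circ\|^2\le2I(V;\Xi\mid W)$. Generate $\mathcal D^\circ$ from $\Xi^\circ$ and $\tilde W$. For each sample,

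$$y-y^\circ=(W-\tilde W)^\top z+\tilde W^\top(z-z^\circ)+\tau(f-f^\circ).$$

Now use (F5) and the independence of $z$ and $W$. The bound for $x-x^\circ$ is immediate. ∎

**Lemma 3 (Selection from a short list).** *Let $\mathcal D_1,\mathcal D_2$ be two batches, the second of size $n'\asymp sL$. Let $V$ be a discrete random matrix generated from $(W,\mathcal D_1)$, with $H(V\mid\mathcal D_1)=o(N)$. Let $\bar V$ be its Frobenius projection onto $\{\|U\|_{\rm op}\le B\}$. Take $\phi(U)=U^\top U$, or, if $\rho>0$ is fixed, $\phi(U)=U$. Some estimator $\hat U(\mathcal D_1,\mathcal D_2)$ satisfies*

$$\mathbb E\|\phi(\hat U)-\phi(\tilde W)\|^2\le\mathbb E\|\phi(\bar V)-\phi(\tilde W)\|^2+o(m).$$

*Proof.* Apply Markov's inequality to $-\log\mathbb P(V\mid\mathcal D_1)$. It gives a list, determined by $\mathcal D_1$, of $e^{o(N)}$ matrices of operator norm at most $B$ that contains $\bar V$ with probability $1-o(1)$.

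From $\mathcal D_2$, form $T=Y^\top Y/n'-\tau^2I$ in the first case and $T=X^\top Y/(\rho n')$ in the second. Let $\hat U$ minimize $\|\phi(U)\|^2-2\langle\phi(U),T\rangle$ over the list.

Given $W$, the tuple $(\mathcal D_1,V,\hat U)$ carries $o(N)$ information about the Gaussian variables of $\mathcal D_2$. Lemma 2 therefore applies. For $U\in\{\hat U,\bar V\}$, replacing $\mathcal D_2$ by its decoupled version changes $\langle\phi(U),T\rangle$ by $o(m)$ in $L^1$. After replacement, its conditional mean is $\langle\phi(U),\phi(\tilde W)\rangle$ and its conditional variance is $O(m/n')$.

The minimizing property gives the claim on the event that the list contains $\bar V$. Off that event, the squared error is $O(m)$. ∎

### A.3 The structure of the posterior

Assume $n\asymp sL$. Call a random variable $G$ a *hint* if $I(W;G\mid\mathcal D)=o(N)$. Call a random set $K\subseteq\mathcal S$ *listable* if $H(K\mid\mathcal D)=o(N)$. Auxiliary randomness is allowed in both definitions. Since

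$$H(K\mid W)\le ms\log2=o(N),$$

a subset of $\mathcal S$ is listable exactly when it is a hint. A union of two listable sets is listable.

Along a subsequence there is a *maximal* listable set $K$, meaning that every listable $K'$ satisfies

$$\mathbb E|K'\setminus K|=o(ms).\tag{3}$$

Indeed, let $f_d(i)$ be the supremum of $\mathbb E|K|/(ms)$ subject to $H(K\mid\mathcal D)\le N/i$. Pass to a subsequence on which $f_d(i)\to f(i)$ for all integers $i\ge1$. A diagonal choice gives a listable $K$ with $\mathbb E|K|/(ms)\to\inf_if(i)$. No listable set has a larger limit superior. Applying this to $K\cup K'$ gives (3).

For any $K\subseteq\mathcal S$, let $D_K$ be the diagonal part of $(W-W_K)^\top(W-W_K)$.

**Lemma 4 (Known entries and a diagonal remainder).** *Let $K$ be maximal, let $G$ be a hint that includes $(K,\hat W_K)$, and put $\mathcal F=\sigma(\mathcal D,G)$. Then*

$$\mathbb E[W\mid\mathcal F]\simeq W_K,\qquad \mathbb E\big\|\mathbb E[W^\top W\mid\mathcal F]-W_K^\top W_K-D_K\big\|_*=o(m).$$

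*Proof.* Put $W_1=W-W_K$. We first prove the following claim. If $U$ is a function of $\mathcal D$ and any hint, then

$$\mathbb E\|U\|^2=o(mL)\ \text{ and }\ \mathbb E\|U_{\mathcal S}\|^2=O(m)\quad\Longrightarrow\quad\mathbb E\langle W_1,U\rangle=o(m).\tag{4}$$

Fix $\eta>0$ and let $\mathcal C=\{(j,k):|U_{jk}|>\eta/\sqrt s\}$. Then $\mathbb E|\mathcal C|=o(N)$. Given $\mathcal D$ and the hint, the set $K'=\mathcal C\cap\mathcal S$ has entropy at most $\mathbb E|\mathcal C|\log2$. So $K'$ is a hint and hence listable. By (3) and (F2), $W_{K'\setminus K}\simeq0$. Moreover,

$$|\langle W_1,U\rangle|\le\|W_{K'\setminus K}\|\,\|U_{\mathcal S}\|+\frac{\eta}{\sqrt s}\sum_{j,k}|W_{jk}|.$$

The expectation is at most $o(m)+\eta m$, which proves (4).

Taking $U=\mathbb E[W_1\mid\mathcal F]$ gives $\mathbb E\|U\|^2=\mathbb E\langle W_1,U\rangle=o(m)$. Since $W_K\simeq\hat W_K$ and $\hat W_K$ is $\mathcal F$-measurable, the first assertion follows.

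For the second, expand $(W_K+W_1)^\top(W_K+W_1)$. Up to expected nuclear error $o(m)$, we have three simplifications:

- The term $W_K^\top W_K$ is $\mathcal F$-measurable.
- The conditional expectations of the cross terms vanish, since $\mathbb E[W_1\mid\mathcal F]\simeq0$.
- The matrix $D_K$ is $\mathcal F$-measurable, since $\|w_k\|^2\to1$ in $L^1$.

It remains to bound the off-diagonal part $O$ of $\mathbb E[W_1^\top W_1\mid\mathcal F]$. Let $T$ be the off-diagonal part of the matrix sign of $O$. Then $T$ is $\mathcal F$-measurable, $\|T\|_{\rm op}\le2$, and

$$\mathbb E\|O\|_*=\mathbb E\langle W_1,W_1T\rangle.$$

Put $\zeta=\mathbb E\max_{l\ne1}\sum_{j\in S_l}W_{j1}^2$. For fixed $\eta>0$, (F1) gives

$$\mathbb P\big(\max_{l\ne1}|S_1\cap S_l|\ge\eta s\big)\le m2^s(s/d)^{\eta s}\to0.$$

Uniform integrability then gives $\zeta\to0$. Let $\epsilon=\max(\zeta,L^{-1/2})$. Draw a set $J$ of columns by including each independently with probability $\epsilon$, and let $P_J$ be its coordinate projection. Revealing $J$ and $\hat WP_J$ adds at most $O(\epsilon N)$ information about $W$. Thus

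$$U=\epsilon^{-1}(\hat W-\hat W_K)P_JT$$

is a function of $\mathcal D$ and a hint. It satisfies $\mathbb E\|U\|^2\le4m/\epsilon=o(mL)$. Its mean over $J$ is $(\hat W-\hat W_K)T\simeq W_1T$. Computing the variance over $J$ entry by entry, and using $T_{kk}=0$, we get

$$\mathbb E\|U_{\mathcal S}\|^2\le4m+\epsilon^{-1}\mathbb E\sum_{k\ne l}T_{kl}^2\sum_{j\in S_l}W_{jk}^2\le4m+4m\zeta/\epsilon\le8m.$$

Now (4) gives $\mathbb E\langle W_1,W_1T\rangle=o(m)$. ∎

### A.4 A determinant bound for every known set

**Lemma 5.** *For every random $K\subseteq\mathcal S$, there are random $a_j\in(0,1]$ and $b_k\in(0,\tau^{-2}]$ such that*

$$\mathbb E\log\det(\tau^2I+D_K+\kappa W_K^\top W_K)\ge m\log v+\mathbb E\Big[\sum_j\chi(a_j)+\sum_k\chi(vb_k)-\sum_{(j,k)\in K}W_{jk}^2(1-\kappa a_j)b_k\Big]-o(m).$$

*Proof. Step 1: replace the columns by diagonal matrices.* Let $u_k$ be column $k$ of $\sqrt\kappa\,W_K$, and put $\Lambda_k=\tau^2+(D_K)_{kk}$. Starting from $\Gamma_1=I_d$, define

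$$R_k=\Big(\Gamma_k+\sum_{l>k}\frac{u_lu_l^\top}{\Lambda_l}\Big)^{-1},\qquad c_k=\sum_ju_{jk}^2(R_k)_{jj},$$

$$b_k=\frac1{\Lambda_k+c_k},\qquad\Gamma_{k+1}=\Gamma_k+b_k\operatorname{diag}(u_{jk}^2)_j.$$

Put $\ell_k=\log\det(\Gamma_k+\sum_{l\ge k}u_lu_l^\top/\Lambda_l)$. The log-determinant in the lemma equals $\ell_1+\sum_k\log\Lambda_k$. The determinant lemma and concavity give

$$\ell_k+\log\Lambda_k=\log\det R_k^{-1}+\log(\Lambda_k+u_k^\top R_ku_k),\qquad \ell_{k+1}\le\log\det R_k^{-1}+b_kc_k.$$

Let $T_k$ be the off-diagonal part of $R_k$. Since $0\preceq R_k\preceq I$, we have $\|T_k\|_{\rm op}\le1$. Subtracting the two relations yields

$$\ell_k+\log\Lambda_k-\ell_{k+1}\ge\Lambda_kb_k-1-\log b_k-\tau^{-2}|u_k^\top T_ku_k|.$$

With $a_j=1/(\Gamma_{m+1})_{jj}$, we also have

$$\ell_{m+1}=\sum_j\chi(a_j)+\sum_{j,k}a_jb_ku_{jk}^2.$$

Sum over $k$ and replace $\|w_k\|^2$ by $1$, at expected cost $o(m)$. The lemma follows once we show that $\mathbb E\sum_k|u_k^\top T_ku_k|=o(m)$.

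Define

$$\nu(T,S)=s^{-1}\max\{|x^\top Tx|:\operatorname{supp}x\subseteq S,\ \|x\|_\infty\le1\}\le\|T\|_{\rm op}.$$

Truncating the weights at a constant $c$ bounds the expected sum by

$$c^2\,\mathbb E\sum_k\nu(T_k,S_k)+2m\,\mathbb E[\omega^2;|\omega|>c]^{1/2}.$$

It therefore suffices to show that $\mathbb E\sum_k\nu(T_k,S_k)=o(m)$.

*Step 2: a fixed matrix.* Let $T$ be symmetric with zero diagonal and $\|T\|_{\rm op}\le1$. For a uniform $s$-set $S$, fixed $\eta\in(0,1)$ and large $d$, we claim that

$$\mathbb P(\nu(T,S)>8\eta)\le e^{-\eta^2sL/2}.\tag{5}$$

List $S$ in random order as $j_1,\dots,j_s$. Averaging over uniform subsets $A\subseteq[s]$ gives $x^\top Tx=4\,\mathbb E_A[x_A^\top Tx_{A^c}]$. Thus, if $\nu>8\eta$, some $A$ and some sign vector $x$ on $\{j_i:i\in A\}$ satisfy

$$\sum_{i\notin A}|(Tx)_{j_i}|>2\eta s.$$

Fix $A$ and the signs, and condition on $(j_i)_{i\in A}$. Since $\|Tx\|^2\le s$, at most $s/\eta^2$ coordinates of $Tx$ exceed $\eta$ in magnitude. By Cauchy–Schwarz, the displayed inequality requires at least $\eta^2s$ of the remaining indices to hit these coordinates. This has probability at most $2^s\big(s/(\eta^2(d-s))\big)^{\eta^2s}$. There are $3^s$ choices of $A$ and signs, so (5) follows.

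*Step 3: the dependence on $K$.* Round the diagonal entries of each $\Gamma_k-I$ down to multiples of $\eta$. This changes $R_k$ by at most $\eta$, and $T_k$ by at most $2\eta$, in operator norm.

Work on the event $\|W\|^2\le2m$, whose probability tends to one. There $\operatorname{tr}(\Gamma_{m+1}-I)\le2m/\tau^2$, so the rounded increasing sequence has $O(m/\eta)$ jumps of size $\eta$. A *record* consists of this rounded sequence, together with a binary string for each column saying which of its $s$ nonzero entries, in increasing row order, belong to $K$. By (F1), the number of records is at most

$$2^{ms}(md+1)^{O(m/\eta)}=e^{o(N)}.$$

For a fixed record, the rounded version of $T_k$ depends only on the columns $w_l$ with $l>k$. Expose the columns in decreasing order. By (5), the probability that at least $\eta m$ of them have $\nu>8\eta$ for the rounded matrices is at most $2^me^{-\eta^3N/2}$. A union bound over records gives $\sum_k\nu(T_k,S_k)\le11\eta m$ with probability $1-o(1)$. The sum never exceeds $m$, and $\eta$ is arbitrary. ∎

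### A.5 Proof of Theorem 1

The function $F^*$ is convex in $\alpha$, and every maximizer $\pi$ gives a subgradient $C(q(\pi))$. Since $C\circ q$ is strictly increasing, the maximizer is unique wherever $F^*$ is differentiable. This proves the assertion about exceptional $\alpha$.

**Upper bound on information.** Fix $\pi$ and write $q=q(\pi)$. Mark each nonzero entry using an independent copy of the indicator that attains $q(\pi)$. Let $K'$ be the marked set and put $G=(K',\hat W_{K'})$. Then $H(G)\le(\pi+o(1))N$.

Given $G$, the columns are independent. In each column, the conditional mean of the unmarked part is constant over at least $d-s$ rows and zero elsewhere. Its expected squared norm is therefore at most $s/(d-s)$. Hence $M=\mathbb E[W\mid G]\simeq W_{K'}$, and

$$\mathbb E\big\|\mathbb E[W^\top W\mid G]-M^\top M-(1-q)I\big\|_*=o(m).$$

Gaussian maximality of entropy, (1) and (F4) give

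$$I(W;\mathcal D\mid G)\le nm\,(C(1)-C(q))+o(N).$$

Add $H(G)$ and optimize over $\pi$ to obtain

$$\limsup I(W;\mathcal D)/N\le\alpha C(1)-F^*.\tag{6}$$

**Lower bound on information.** Take a maximal listable $K$. Since $H(K\mid W)=o(N)$, Lemma 2 applies with $V=K$. Put $\mathcal D^+=\mathcal D^\circ+\delta\Xi'$, where $\Xi'$ is an independent standard Gaussian array. Let $\delta\to0$ so slowly that $\mathbb E\|\mathcal D^\circ-\mathcal D\|^2/\delta^2=o(N)$.

The Gaussian channel bound gives

$$I(W;\mathcal D^+\mid\mathcal D,K,\hat W_K)\le\frac{\mathbb E\|\mathcal D^\circ-\mathcal D\|^2}{2\delta^2}=o(N).$$

Thus $G=(K,\hat W_K,\mathcal D^+)$ is a hint, and

$$I(W;\mathcal D)\ge I(W;K)+I(W;\mathcal D^+\mid K)-o(N).$$

A fixed set $K_0$ lies in $\mathcal S$ with prior probability at most $(s/d)^{|K_0|}$. Given $K=K_0$, that event is certain. Therefore $I(W;K)\ge L\,\mathbb E|K|$.

Given $(W,K)$, the rows of $\mathcal D^+$ are i.i.d. with covariance $\Sigma(\tilde W)+\delta^2I$. Apply Lemma 1 with $V=K$ and $\mathcal F=\sigma(\mathcal D,G)$. Removing $\delta^2I$ changes each log-determinant by $o(m)$. By (1), (F6) and Lemma 4,

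$$I(W;\mathcal D^+\mid K)\ge\frac n2\Big[\mathbb E\log\det(\tau^2I+D_K+\kappa W_K^\top W_K)-m\log v+2mC(1)\Big]-o(N).\tag{7}$$

Take $a_j,b_k$ from Lemma 5, and pick $(j,k)$ uniformly from $\mathcal S$. Along a subsequence, $(\omega_{jk},a_j,b_k,\mathbf 1_K(j,k))$ converges in law to some $(\omega,a,b,\iota)$.

In the limit, $\omega$ is independent of $(a,b)$. To see this, fix a bounded continuous $\varphi$ and condition on $\mathcal S$. Hoeffding's inequality and a union bound over the $2^{d+m}$ rectangles give

$$\max_{A\subseteq[d],\,A'\subseteq[m]}\Big|\sum_{(j,k)\in\mathcal S\cap(A\times A')}\big(\varphi(\omega_{jk})-\mathbb E\varphi(\omega)\big)\Big|=o_{\mathbb P}(ms).$$

By bilinearity, the same bound holds with weights $g(a_j)g'(b_k)$ for bounded $g,g'$. This proves independence.

Each row degree is $\mathrm{Bin}(m,s/d)$, so its ratio to $\beta s$ tends to one in $L^1$. Truncating the nonnegative function $\chi$ therefore gives

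$$\liminf m^{-1}\mathbb E\sum_j\chi(a_j)\ge\mathbb E\chi(a)/\beta,\qquad \liminf m^{-1}\mathbb E\sum_k\chi(vb_k)\ge\mathbb E\chi(vb).$$

By (6), (7) and Lemma 5 these expectations are finite, so $a,b>0$ almost surely.

Put $\bar\pi=\mathbb E[\iota\mid a,b]$ and $\bar q=\mathbb E[\iota\omega^2\mid a,b]$. Independence implies $\bar q\le q(\bar\pi)$. Combining (7), Lemma 5 and (2), we obtain

$$\begin{aligned}\liminf\frac{I(W;\mathcal D)}N&\ge\alpha C(1)+\mathbb E\Big[\bar\pi-\frac\alpha2\big(\bar q(1-\kappa a)b-\chi(a)/\beta-\chi(vb)\big)\Big]\\&\ge\alpha C(1)-\mathbb E[\alpha C(\bar q)-\bar\pi]\\&\ge\alpha C(1)-F^*.\end{aligned}$$

Together with (6), this proves the information formula. It also forces $\alpha C(\bar q)-\bar\pi=F^*$ almost surely. If $\pi^*$ is unique, then $\bar q=q(\pi^*)$, and hence

$$m^{-1}\mathbb E\|W_K\|^2\to q(\pi^*).\tag{8}$$

Everything so far includes $\kappa=1$.

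**Prediction error.** Jensen's inequality, Lemma 4 and (8) give $\limsup Q\le q(\pi^*)$.

For the reverse inequality, let $\kappa<1$. Choose $\alpha'<\alpha$ with a unique maximizer $\pi'$. Apply (8) to the first $\lfloor\alpha'sL\rfloor$ samples, which form $\mathcal D_1$. The matrix $V=\hat W_K$ satisfies

$$H(V\mid\mathcal D_1)=o(N),\qquad\mathbb E\|V-W\|^2=(1-q(\pi')+o(1))m.$$

Projection onto the operator-norm ball does not increase the distance to $\tilde W$. Lemma 3 with $\phi(U)=U$, applied to the remaining samples, therefore gives an estimator with no larger limiting error. Since the minimum mean squared error is $(1-Q)m$, we get $\liminf Q\ge q(\pi')$. As $\alpha'\uparrow\alpha$, compactness and uniqueness give $\pi'\to\pi^*$. ∎

### A.6 Proof of Corollary 1

For $|\omega|=1$, we have $q(\pi)=\pi$. Strict convexity puts the maximum of $\alpha C(\pi)-\pi$ at $0$ or $1$. This proves part 1.

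For a single output, we can write $y_k=\rho\,w_k^\top x+\sqrt{v-\rho^2}\,g$, with $g$ standard Gaussian and independent of $(x,w_k)$. After division by $\rho$, this is the model with $\kappa=0$ and output-noise variance $(v-\rho^2)/\rho^2$. In that model the posterior factorizes over columns, so separate and joint fitting coincide. Part 1 then gives part 2. This reduction also works for $\tau=0$ when $\sigma>0$.

Let $\Pi$ project onto the span of the training outputs. Then

$$\mathbb E\|\Pi y_{\rm te}\|^2\le(B^2+\tau^2)n+\mathbb E\|W-\tilde W\|^2=o(m),$$

which gives part 3.

For part 4, note that $C(1)$ decreases in $\kappa$, and that $C_\infty>0$ by strict Jensen. For $\beta\ge1$, the measure $\mu_\beta$ has mass $1/\beta$ off zero. Jensen's inequality then gives

$$0\le\log(v/\tau^2)-2C(1)\le\beta^{-1}\log(1+\beta/\tau^2).$$

The expansion of $\alpha_{\rm sep}$ is immediate. ∎

The single-output representation also gives $I(w_k;X,Y_{\cdot k})\le\frac n2\log\frac v{v-\rho^2}$. If $Q_{\rm sep}\to1$, rounding the posterior mean recovers $S_k$ up to $o(s)$ expected errors. By Fano's inequality, this needs information $(1-o(1))sL$. That proves the bound for separate translators stated after Theorem 2.

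### A.7 Proof of Theorem 2

Throughout this section, $\omega\equiv1$ and $s/\log d\to\infty$. Put $n_1=sL/C_\infty$ and $n_2=2\sigma^2\log d/t$.

**Lemma 6 (The Gram matrix determines the rows).** *Let $W$ and $W'$ each have the prior law, with any coupling. If $\tilde W'^\top\tilde W'\simeq\tilde W^\top\tilde W$, then $P^\top W'\simeq W$ for some random permutation matrix $P$.*

*Proof.* Let $T_j$ and $T_i'$ be the row supports of $W^{\rm b}$ and $W'$. By Chernoff bounds, with probability $1-o(1)$ all have size $(1+o(1))\beta s$. Also, two distinct rows of the same matrix share $o(s)$ elements, uniformly over pairs.

Put $\bar W=W^{\rm b}-\mathbb EW^{\rm b}\simeq W$. Since $\int\lambda^2d\mu_\beta=1+\beta$, the hypothesis gives

$$\|\tilde W\tilde W'^\top\|^2=(1+\beta+o_{\mathbb P}(1))m.$$

The matrices $\bar WW'^\top$ and $\tilde W\tilde W'^\top$ differ by $o_{\mathbb P}(m)$ in nuclear norm, and the latter has bounded operator norm. Taking their inner product and applying Cauchy–Schwarz gives

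$$\|\bar WW'^\top\|^2\ge(1+\beta-o_{\mathbb P}(1))m.\tag{9}$$

For $T\subseteq[m]$, let $\xi_j(T)=|T_j\cap T|-|T|s/d$, so that $(\bar WW'^\top)_{ji}=\xi_j(T_i')/s$. We claim that for each $\eta>0$ there is $\delta>0$ such that, with probability $1-o(1)$, every $T$ with $|T|\le2\beta s$ satisfies

$$\sum_j\zeta_j\le|T|s+\eta s^2,\qquad\text{where }\zeta_j=\xi_j(T)^2\,\mathbf 1\{|\xi_j(T)|\le\delta s\}.\tag{10}$$

Put $A=3\beta/\eta$, $\theta=AL/s$, $\delta=1/(5A)$ and $v_0=2\beta s^2/d$. For fixed $T$, the $\xi_j$ are independent centered binomials. Bennett's inequality gives

$$\mathbb P(|\xi_j|>u)\le2e^{-v_0\psi(u/v_0)},\qquad\psi(x)=(1+x)\log(1+x)-x.$$

The ratio $\psi(x)/x^2$ decreases, and $v_0\psi(\delta s/v_0)\sim\delta sL$. So for large $d$ and $u\le\delta s$, we have $v_0\psi(u/v_0)\ge4\theta u^2$. It follows that $\mathbb Ee^{2\theta\zeta_j}\le3$.

Splitting at $|\xi_j|=4$ and applying Hölder's inequality,

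$$\mathbb E[\zeta_j^2e^{\theta\zeta_j}]\le16e^{16\theta}v_0+\sqrt3\,(\mathbb E\xi_j^{16})^{1/4}\,\mathbb P(|\xi_j|>4)^{1/4}=O(v_0+v_0^2).$$

Here we used the binomial bounds $\mathbb E\xi_j^{16}=O(1+v_0^8)$ and $\mathbb P(|\xi_j|>4)\le\min(1,v_0^4)$. Since $\theta(1+v_0)\to0$,

$$\log\mathbb Ee^{\theta\sum_j\zeta_j}\le\theta|T|s+o(\theta s^2).$$

Thus (10) fails for a fixed $T$ with probability at most $e^{-(3\beta-o(1))sL}$. There are at most $e^{(2\beta+o(1))sL}$ sets $T$, which proves the claim.

The remaining indices, with $|\xi_j|>\delta s$, have $0<\xi_j\le|T_j\cap T|$, because $\xi_j\ge-v_0=-o(s)$. The pairwise intersection bound and inclusion–exclusion show that there are $O(1/\delta)$ such indices. They also show that the sizes $|T_j\cap T|$ for these indices sum to at most $|T|+o(s)$. Summing over $T=T_i'$, we obtain

$$\|\bar WW'^\top\|^2\le m+\eta d+\frac{\beta+o(1)}s\sum_i\max_j|T_j\cap T_i'|.$$

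Comparing with (9) and letting $\eta\to0$ gives

$$\sum_i\max_j|T_j\cap T_i'|\ge(1-o_{\mathbb P}(1))ms.$$

Since $\sum_i|T_i'|=ms$, all but $o(d)$ of the $T_i'$ agree with some $T_j$ up to $o(s)$ elements. This assignment is injective by the intersection bound. Extend it to a permutation. The squared error is $o_{\mathbb P}(m)$ and at most $2m$, so its expectation is $o(m)$. ∎

**Lemma 7 (Matching rows to voxels).** *Let $n\ge(1+\varepsilon)n_2$. Suppose the learner holds $W'=PV$, where $P$ is an unknown permutation matrix and $(W',P)$ is generated without using the measurement noise $e$. Assume either that $V=W$, or that $V\simeq W$ and $H(V\mid W)=o(nm)$. Then $P$ can be recovered with $o(d)$ expected errors.*

*Proof.* Define $\Phi(W)=W(\tau^2I+W^\top W)^{-1}$ and $\Theta(W)=\Phi(W)W^\top$. Both are affine images of blocks of

$$\begin{pmatrix}\tau I&W\\-W^\top&\tau I\end{pmatrix}^{-1},$$

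whose operator norm is at most $1/\tau$. They are therefore bounded in operator norm and Lipschitz in Frobenius norm.

For a uniformly random row $j$, we first show that

$$\max_l|\Theta_{lj}-t\mathbf 1\{l=j\}|\to0\quad\text{in probability}.\tag{11}$$

By the Lipschitz property, it suffices to treat $W^{\rm b}$. Write its rows as $r_l$, and put $A_j=\tau^2I+\sum_{l\ne j}r_lr_l^\top$. Then

$$\Theta_{lj}=\frac{r_l^\top A_j^{-1}r_j}{1+r_j^\top A_j^{-1}r_j}.$$

The vector $r_j$ is independent of $A_j$ and has mean of norm $o(1)$. Its i.i.d. entries have second moment $1/d$ and fourth moment $1/(sd)$. Hence $r_j^\top A_j^{-1}r_j-\operatorname{tr}A_j^{-1}/d\to0$ in probability. By (F4), $\Theta_{jj}$ tends to a constant, which must be $\lim\operatorname{tr}\Theta/d=t$. For $l\ne j$, we have $\|A_j^{-1}r_l\|\le1/\tau$, so

$$\mathbb E\big(r_l^\top A_j^{-1}(r_j-\mathbb Er_j)\big)^4=O(1/(sd)).$$

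A union bound over $l$ completes the proof of (11).

The vector $\Phi(W)y$ has covariance $\Theta$ and cross-covariance $\Theta$ with $z$. Since $n\gg\log d$, the corresponding sample covariances converge uniformly entrywise, as do the sample variances of $z$. If $V\ne W$, Lemma 2 and the bounds on $\Phi$ give

$$\mathbb E\|Y(\Phi(V)-\Phi(W))^\top\|^2=o(nd).$$

Let $u$ be column $j$ of $Y\Phi(V)^\top$, normalized to unit length. Let $Z_{\cdot l}$ collect the noise-free responses of voxel $l$. It follows that

$$\max_l\big|\langle Z_{\cdot l},u\rangle/\sqrt n-\sqrt t\,\mathbf 1\{l=j\}\big|\to0\quad\text{in probability}.$$

Because $u$ is independent of the measurement noise,

$$\langle X_{\cdot l},u\rangle=\rho\langle Z_{\cdot l},u\rangle+\sqrt\kappa\,g_l,$$

with independent standard Gaussian $g_l$. For large $d$, we have $\rho^2nt\ge(2+\varepsilon)\log d$. Also $\max_lg_l\le\sqrt{2\log d}$ with probability $1-o(1)$. So $l=j$ has the largest score with probability $1-o(1)$.

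The learner can compute these columns, in permuted order, as $Y\Phi(W')^\top$. It assigns each to its highest-scoring voxel, discards collisions, and completes the assignment to a permutation. ∎

**Achievability.** Let $n\ge(1+\varepsilon)n^*$. The features alone follow the model with $\kappa=1$. Apply (8) to their first $\lceil(1+\varepsilon/2)n_1\rceil$ rows, for which $\pi^*=1$. This gives a listable $K$ with $\hat W_K\simeq W$. Apply Lemma 3 with $\phi(U)=U^\top U$ to a further $\lfloor\varepsilon n_1/3\rfloor$ rows. We conclude that

$$\mathbb E[\tilde W^\top\tilde W\mid Y]\simeq\tilde W^\top\tilde W.$$

Draw $W'$ from the posterior given $Y$. Since $(W',Y)$ and $(W,Y)$ have the same law, Lemma 6 gives $V=P^\top W'\simeq W$. The supports of $V$ and $W$ differ in $o(ms)$ positions on average, so $H(V\mid W)=o(N)=o(nm)$. Lemma 7 now recovers $P$ with $o(d)$ expected errors. Row degrees concentrate, so the relabeled $W'$ is $\simeq W$. Hence $Q\to1$.

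**Converse.** Passing to a subsequence, it suffices to treat $n\le(1-\varepsilon)n_1$ and $n\le(1-\varepsilon)n_2$ separately.

In the first case, choose a fixed $\sigma_0$ whose threshold $\alpha_{\rm joint}$ exceeds $(1-\varepsilon)/C_\infty$. Noisier data can be simulated from data at level $\sigma_0$, so Corollary 1 gives $Q\to0$.

In the second case, give the learner $W'=PW$ for an independent uniform permutation $P$. Then $P$ is uniform given $W'$, and $A=\tau^2I+W^\top W$ is known. Let $\mathcal D_i$ be the first $i$ samples, and put

$$M_i=\mathbb E[W\mid W',\mathcal D_i],\qquad\gamma_i=\mathbb E\|M_iA^{-1/2}\|^2.$$

The sequence $\gamma_i$ is nondecreasing. Given $W'$, a new feature vector $y\sim\mathcal N(0,A)$ is independent of $(P,\mathcal D_i)$. Given $(W,y)$, the recording has law $\mathcal N(\rho WA^{-1}y,\,I-\rho^2\Theta)$. Comparing it with the reference law $\mathcal N(\rho M_iA^{-1}y,\,I)$ gives

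$$I(P;x,y\mid W',\mathcal D_i)\le\frac{\rho^2}2\big(\mathbb E\operatorname{tr}\Theta-\gamma_i\big)+O(\rho^4d)=\frac{\rho^2}2\big(td-\gamma_i+o(d)\big).$$

Fix $\eta>0$ and let $n'=\lceil(1+\eta)n_2\rceil$. Lemma 7 with $V=W$, together with Fano's inequality, gives

$$I(P;\mathcal D_{n'}\mid W')\ge(1-o(1))\,d\log d=(1-o(1))\,\rho^2n_2td/2.$$

Summing the increments yields $\sum_{i<n'}\gamma_i\le(\eta+o(1))n_2td$. By monotonicity, $\varepsilon\gamma_n\le(\eta+o(1))td$. Since $\eta$ is arbitrary, $\gamma_n=o(d)$.

Finally, $\tilde W\simeq W$ and $\|\tilde WA^{1/2}\|^2\le(B^2+\tau^2)m$. Therefore

$$mQ\le\mathbb E\|M_n\|^2=\mathbb E\langle M_n,W\rangle\le\sqrt{\gamma_n(B^2+\tau^2)m}+o(m)=o(m).\qquad∎$$
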